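# MEMORY AND FORECASTING HORIZONS OF STABLE LINEAR ECHO STATE NETWORKS AT LOW NOISE: AN ELECTROSTATIC LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, to leading order as the noise amplitude $\eta$ vanishes, how far an exponentially stable linear echo-state network can recall or forecast a stationary input whose spectral density fills a band $[-\Theta,\Theta]$. In every such network, each frequency is reproduced between two horizons and lost outside them. When the connectivity matrix has a regular limiting spectrum and the input weights are random, the horizons solve an electrostatic problem. Hold the spectrum at potential $\log(1/\eta)$ and ground the band, seen as an arc of the unit circle. The field on the inner face of the arc is then the memory horizon, and the field on its outer face is the forecasting horizon. For noise exponentially small in the network size $n$, and well-conditioned eigenvectors, the law holds with at most one unit of charge per eigenvalue. For Gaussian inputs, contractive connectivity and $\log(1/\eta)=n^{o(1)}$, we also obtain the training error at training lengths proportional to $n$.

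***Index Terms***— Echo-state networks, short-term memory, forecasting, random matrices, potential theory.

## 1. INTRODUCTION

An echo-state network (ESN) feeds a time series into a fixed recurrent network and trains only a linear readout [1, 2]. Since the connectivity matrix $W$ is never learned, one would like to know in advance how far into the past and the future a given $W$ lets the readout see. In practice this is judged from the eigenvalues of $W$, on largely empirical grounds [3].

Couillet, Wainrib, Sevi and Tiomoko Ali [4, 5] found a deterministic equivalent for the training error of linear ESNs with internal noise of fixed amplitude $\eta$. For general $W$ their formula is implicit. They observe numerically that symmetric matrices fail at delay tasks, and they leave open the behavior at small $\eta$ for tasks with long delays. This article solves the delay and forecasting tasks in that regime, to leading order in $L=\log(1/\eta)$.

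Theorem 1 shows that every exponentially stable linear ESN has sharp memory and forecasting horizons at each frequency. Theorem 2 computes them from the limiting spectrum of $W$, under regularity assumptions met by the standard random ensembles, throughout the range $1\ll L=O(n)$. Theorem 3 transfers the result to training lengths proportional to $n$, for Gaussian inputs, $\|W\|<1$ and $L=n^{o(1)}$.

The consequences are explicit. Take $1\ll L\ll n$ and a spectral radius $\sigma<1$. If the input occupies all frequencies, an i.i.d. matrix recalls $L/\log(1/\sigma)$ steps with vanishing error, whereas no symmetric matrix exceeds $2L/\pi$. If the input is band-limited and we then let $\sigma\uparrow1$, an i.i.d. matrix forecasts $L\cot(\Theta/2)/\pi$ steps, and a Wigner matrix exactly half as many.

Exact noisy memory curves were known for shift registers and orthogonal networks [6, 4], and Fisher memory curves for normal and chain networks [7]. It is also known that ill-conditioning truncates numerically computed memory [8], that real spectra need exponentially large weights to copy an input [9], and that a limited number of poles trades delay against bandwidth [10]. In approximation theory, condenser capacities govern the decay of singular values of restriction operators and Krylov matrices [11, 12], and logarithmic limits on extrapolation are classical [13, 14]. The singular value estimates count the features that survive the noise. What is new here, to our knowledge, is the location of these features in time and frequency, which gives the error of each task. The constrained equilibrium problem used for exponentially small noise is Rakhmanov's idea [15]; it was applied to Krylov and rational iterations in [16, 17].

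## 2. MAIN RESULTS

### 2.1. Generic $W$

The state $x_t\in\mathbb R^n$ is the stationary solution of
$$x_{t+1}=Wx_t+mu_{t+1}+\eta\varepsilon_{t+1},\tag{1}$$
where the $\varepsilon_t$ are independent $\mathcal N(0,I_n)$ vectors. The input $u$ is a real, centered, stationary process of unit variance, independent of the noise. The target is $r_t=u_{t-\tau}$, a delay if $\tau>0$ and a forecast if $\tau<0$. We first study the error at infinite training length,
$$\mathcal E_\eta(\tau)=\min_{\omega\in\mathbb R^n}\mathbb E\,(u_{t-\tau}-\omega^{\mathsf T}x_t)^2 .$$
For white input, $1-\mathcal E_\eta$ is Jaeger's memory function [2].

**Assumption 1 (Input and stability).**

1. *The input has a fixed spectral density $f$, which vanishes outside $[-\Theta,\Theta]$, where $0<\Theta\le\pi$. On this band $f$ is continuous and $f(\theta)\ge c_0(\Theta-|\theta|)^{p_0}$, for some $c_0>0$ and $p_0\ge0$.*
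2. *$\|m\|\le1$ and $\|W^k\|\le C_0\sigma_0^k$ for all $k\ge0$, with $C_0$ and $\sigma_0<1$ fixed.*

We write $\zeta=e^{i\theta}$ and abbreviate $\frac1{2\pi}\int_{-\Theta}^{\Theta}\cdot\,d\theta$ by $\int$. Thus $\int f=1$, and we set $\|v\|_f^2=\int f|v|^2$. The band is identified with the arc $\Gamma=\{e^{i\theta}:|\theta|\le\Theta\}$. Constants $C$ do not depend on $n$ or $\eta$, and $\eta$ is always small. The matrix $S_0=\sum_{k\ge0}W^k(W^k)^{\mathsf T}$ satisfies $I\preceq S_0\preceq CI$.

For $\xi=(\gamma,\omega)\in\mathbb C\times\mathbb C^n$, the output $\gamma u_{t+1}+\omega^{\mathsf T}x_t$ has transfer function and variance
$$h_\xi(z)=\gamma+\omega^{\mathsf T}(z-W)^{-1}m,\qquad \|\xi\|_\eta^2=\|h_\xi\|_f^2+\eta^2\omega^{\mathsf T}S_0\bar\omega .$$
Its largest possible gain at the complex frequency $z$ is
$$\Phi(z)=\max_{\|\xi\|_\eta=1}|h_\xi(z)| .$$
Let $\mathcal C$ be the circle $|z|=\sigma_1$, where $\sigma_1=(1+\sigma_0)/2$. Let $D=\{|z|>\sigma_1\}\setminus\Gamma$, with $\infty$ included. Let $V$ be the harmonic function on $D$ equal to $\log\Phi$ on $\mathcal C$ and to $0$ on $\Gamma$. The *memory horizon* $\tau_+$ and the *forecasting horizon* $\tau_-$ are its normal derivatives on the two faces of $\Gamma$:
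$$\tau_\pm(\theta)=\lim_{y\downarrow0}\frac{V(e^{i\theta\mp y})}{y},\qquad|\theta|<\Theta .\tag{2}$$
When $\Theta=\pi$, we have $V=0$ outside the unit disc, so $\tau_-=0$.

**Theorem 1 (Sharp horizons).** *Let Assumption 1 hold. For real $\epsilon$, set*
$$F_\epsilon=\{\theta:\ \tau>\tau_+(\theta)+\epsilon L\ \text{ or }\ \tau<-\tau_-(\theta)-\epsilon L\}.$$
*For each $\epsilon>0$ there is $\eta_0>0$, depending only on $\epsilon,f,C_0,\sigma_0$, such that for all $\eta<\eta_0$ and all $n,W,m,\tau$,*
$$\int_{F_\epsilon}f-\epsilon\ \le\ \mathcal E_\eta(\tau)\ \le\ \int_{F_{-\epsilon}}f+\epsilon .\tag{3}$$
*In particular, suppose that $\eta\to0$ and*
$$\tau_\pm/L\to H_\pm,\qquad \tau/L\to\alpha,\qquad H_+\not\equiv\alpha,\qquad H_-\not\equiv-\alpha .\tag{4}$$
*Then*
$$\mathcal E_\eta(\tau)\to\int_Ff,\qquad F=\{\theta:\ \alpha\notin[-H_-(\theta),H_+(\theta)]\}.\tag{5}$$

The proof needs one bound and two lemmas. If $\|\xi\|_\eta\le1$, then
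$$\|\omega\|\le1/\eta,\qquad|\gamma|\le C/\eta,\qquad\max_\Gamma|h_\xi|\le L^C.\tag{6}$$
The first two inequalities are immediate. For the third, note that on the unit circle $h_\xi$ is within $1$ of a trigonometric polynomial of degree $O(L)$. A trigonometric polynomial $v$ of degree $k$ obeys Videnskii's inequality $\max_\Gamma|v'|\le Ck^2\max_\Gamma|v|$ [18, Section 5.1]. So $|v|$ exceeds half its maximum on a subarc of length $1/(Ck^2)$, and the lower bound on $f$ gives
$$\max_\Gamma|v|\le Ck^{p_0+1}\|v\|_f .\tag{7}$$
This proves (6).

It follows that $1\le\Phi\le C/\eta$ on $\mathcal C$, so $0\le V\le CL$. Comparison with the Green function of the complement of the arc also gives $V(z)\le CL\operatorname{dist}(z,\Gamma)^{1/2}$.

Call a function $a$ *hidden* if
$$a(z)=\int\frac{e(\zeta)}{\zeta-z}\quad(z\notin\Gamma),\qquad\int\frac{|e|^2}{f}\le4,\qquad\|a(W)m\|\le(1+\|W\|)\|S_0\|\,\eta .$$
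Its Taylor coefficients form an input pattern whose trace $a(W)m$ in the state is no larger than the noise. Since $\int|e|\le2$, these coefficients are bounded by $2$, and $|a(z)|\le2/\operatorname{dist}(z,\Gamma)$.

**Lemma 1 (Duality).** *Every hidden $a$ satisfies $|a|\le C/\Phi$ on $\mathcal C$. For each $z_0\in\mathcal C$, some hidden $a$ satisfies $a(z_0)=1/\Phi(z_0)$.*

*Proof.* The resolvent identity gives
$$h_\xi(z)a(z)=\int\frac{e(\zeta)h_\xi(\zeta)}{\zeta-z}+\omega^{\mathsf T}(z-W)^{-1}a(W)m .$$
For $\|\xi\|_\eta=1$ and $z\in\mathcal C$, both terms on the right are bounded. This is the first claim.

For the second, Riesz representation gives a unit $\xi=(\gamma,\omega)$ such that $\langle\xi',\xi\rangle_\eta=h_{\xi'}(z_0)/\Phi(z_0)$ for all $\xi'$. Put $e=(\zeta-z_0)f\bar h_\xi$, so that $\int|e|^2/f\le4$. The choice $\xi'=(1,0)$ gives $a(z_0)=1/\Phi(z_0)$.

Next, for $y\in\mathbb C^n$, choose $\xi'=(y^{\mathsf T}m,(W-z_0)^{\mathsf T}y)$. Then $h_{\xi'}(z)=(z-z_0)y^{\mathsf T}(z-W)^{-1}m$, which vanishes at $z_0$. As $y$ is arbitrary, $a(W)m=-\eta^2(W-z_0)S_0\bar\omega$. So $a$ is hidden. ∎

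**Lemma 2 (Oscillation).** *Fix a sign, an open set $J\subset(-\Theta,\Theta)$, a function $\chi\in C_c^\infty(J)$, and $y_0,\delta>0$. Let $G$, depending on $L$, be analytic on $\{e^{i\theta\mp y}:\theta\in J,\ 0<y<y_0\}$ and converge in $L^1(J)$ as $y\downarrow0$. If $|G|\le L^Cy^{-1}e^{-\delta Ly}$ there, then $\int G\chi\to0$ as $L\to\infty$.*

*Proof.* Extend $\chi$ by $\kappa(y)\sum_{l\le j}\chi^{(l)}(\theta)(\pm iy)^l/l!$, where $\kappa$ is a smooth cutoff equal to $1$ near $0$ and to $0$ near $y_0$. In the variable $\theta\pm iy$, the $\bar\partial$ derivative of this extension is $O(y^j)$. Stokes' formula bounds $|\int G\chi|$ by a constant times $L^C\int_0^\infty y^{j-1}e^{-\delta Ly}dy=O(L^{C-j})$. Take $j>C$. ∎

*Proof of Theorem 1.* Let $\omega$ be the optimal readout. Set
$$h=h_{(0,\omega)},\qquad v=\zeta^{-\tau-1}-h,\qquad w=\zeta^{\tau+1}v,\qquad e=f\bar v,\qquad a(z)=\int\frac{e(\zeta)}{\zeta-z}.$$
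Then $\mathcal E_\eta(\tau)=\|v\|_f^2+\eta^2\omega^{\mathsf T}S_0\omega\le1$. Also $\|(0,\omega)\|_\eta\le1$, because $\omega^{\mathsf T}x_t$ is an orthogonal projection of $u_{t-\tau}$. The normal equations read $a(W)m=\eta^2S_0\omega$. Hence $a$ is hidden, and
$$\|w\|_f^2\le\mathcal E_\eta(\tau)=\int f\bar w .\tag{8}$$

We now apply the maximum principle twice. Since $|h|\le\Phi$ on $\mathcal C$, (6) gives
$$|h|\le L^Ce^{V}\quad\text{in }D .\tag{9}$$
The subharmonic function $\log|a|+V$ is at most $C$ on $\mathcal C$, by Lemma 1. It is at most $C\log L$ where $\operatorname{dist}(z,\Gamma)=L^{-2}$, and therefore at all points of $D$ farther from $\Gamma$. At points closer to $\Gamma$ we have $V\le C$. Consequently
$$|a(z)|\le L^C\operatorname{dist}(z,\Gamma)^{-1}e^{-V(z)}\quad\text{for }z\in D,\ |z|\le2 .\tag{10}$$

Suppose that (3) fails along a sequence with $\eta\to0$. The functions $V/L$ are uniformly bounded, and they extend by reflection across each face of the open arc. Along a subsequence, therefore, $\tau_\pm/L$ converge locally uniformly to real analytic functions $H_\pm$, and
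$$V(e^{i\theta\mp y})=\tau_\pm(\theta)y+O(Ly^2)$$
locally uniformly in $\theta$. We may also assume that $\tau/L\to\alpha\in[-\infty,\infty]$ and that $w$ converges weakly in $L^2(f)$ to some $w_\infty$. Define $F$ as in (5), and let $N=\{-H_-<\alpha<H_+\}$.

On compact subsets of $\{\alpha>H_+\}$, (9) shows that $z^{\tau+1}h$ satisfies Lemma 2 on the inner side. On compact subsets of $\{\alpha<-H_-\}$, it does so on the outer side. Thus $\int(1-w)\chi\to0$ for $\chi\in C_c^\infty(F)$. Since $f$ is bounded below on the support of $\chi$, we get $w_\infty=1$ on $F$.

On compact subsets of $N$, (10) shows that $z^{-\tau}a$ satisfies Lemma 2 on both sides. The inner and outer $L^2$ boundary values of $a$ differ by $e/\zeta$. Hence $\int f\bar w\chi=\int e\zeta^{-\tau-1}\chi\to0$ for $\chi\in C_c^\infty(N)$, and $w_\infty=0$ on $N$.

By (8), $\mathcal E_\eta(\tau)$ has a limit $\mathcal E_\infty$, and
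$$\int_Ff\le\|w_\infty\|_f^2\le\mathcal E_\infty=\int_{N^c}f\bar w_\infty\le\Big(\mathcal E_\infty\int_{N^c}f\Big)^{1/2}.$$
So $\int_Ff\le\mathcal E_\infty\le\int_{N^c}f$. Pointwise, $\limsup1_{F_\epsilon}\le1_F$ and $\liminf1_{F_{-\epsilon}}\ge1_{N^c}$. By Fatou's lemma (3) eventually holds, a contradiction.

Under (4), the set $N^c\setminus F$ is null by analyticity. This gives (5). ∎

### 2.2. $W$ with a limiting spectrum

We now compute the horizons from the eigenvalues $\lambda_1,\dots,\lambda_n$ of $W$. Let $K$ be a compact subset of the open unit disc with finitely many components, none of them a point. Let $\mu$ be a probability measure on $K$.

**Assumption 2 (Large $n$, small $\eta$ limit).** *As $n\to\infty$ and $\eta\to0$:*

1. *for every $\delta>0$, $\limsup_n\sup_{\operatorname{dist}(z,K)\ge\delta}\|(z-W)^{-1}\|<\infty$;*
2. *$\frac1n\sum_i\boldsymbol\delta_{\lambda_i}\to\mu$ weakly, and $\lim_{r\downarrow0}\limsup_n\frac1{n^2}\sum_{i\ne j}\log^+\frac r{|\lambda_i-\lambda_j|}=0$;*
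3. *a subharmonic function on $\mathbb C$ that is nonpositive $\mu$-almost everywhere is nonpositive on $K$;*
4. *$m$ is uniformly distributed on the unit sphere, independently of everything else;*
5. *$L/n\to\beta\in[0,\infty)$, and if $\beta>0$ then $W=P\operatorname{diag}(\lambda_i)P^{-1}$ with $\|P\|\|P^{-1}\|=e^{o(n)}$.*

Item 1 excludes outliers. By Cauchy's formula, it implies the stability condition of Assumption 1 for any $\sigma_0\in(\max_K|z|,1)$, and we fix such a $\sigma_0$. Item 2 excludes heavy clustering of the eigenvalues.

Item 3 holds when $K$ is a finite union of discs, circles and segments on which $\mu$ has an almost everywhere positive density. Indeed, the mean value and Poisson inequalities give the bound inside each disc, and in the limit from one side of each curve. It extends to all of $K$ because a connected set with more than one point is non-thin at every point of its closure [19, Theorem 3.8.3].

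Let $\Omega$ be the component containing $0$ of the complement of $\Gamma$ in the Riemann sphere, and let $g$ be its Green function. We define a potential $V_*$, equal to zero outside $\Omega$.

- If $\beta=0$, $V_*$ is the *condenser potential*. It is continuous, equals $1$ on $K$ and $0$ on $\Gamma$, and is harmonic elsewhere.
- If $\beta>0$, $V_*(z)=\int_K g(z,\lambda)\rho(d\lambda)$, where $\rho$ minimizes
$$\mathcal J(\rho)=\iint g\,d\rho\,d\rho-2\rho(K)\qquad\text{subject to }0\le\beta\rho\le\mu .\tag{11}$$

The minimizer is unique because Green energy is strictly positive definite [20, Section II.5]. Its existence is part of the proof below. The constraint says that the charge $L\rho$ puts at most one unit on each eigenvalue. Without the constraint, (11) yields the condenser potential.

**Theorem 2 (Electrostatic law).** *Let the input be as in Assumption 1, and let Assumption 2 hold. Then, in probability and locally uniformly in $|\theta|<\Theta$,*
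$$\frac{\tau_\pm(\theta)}{\log(1/\eta)}\to H_\pm(\theta)\equiv\lim_{y\downarrow0}\frac{V_*(e^{i\theta\mp y})}{y}.$$
*Thus (5) holds with these $H_\pm$, for every $\alpha$ allowed by (4).*

*If only Item 1 of Assumption 2 holds, then for any $\|m\|\le1$ and any $\eta\to0$ we have $\limsup\tau_\pm/L\le H_\pm$, with $H_\pm$ computed from the condenser potential.*

The case $\beta=0$ rests on the fact that a random $m$ sees all of $K$. Write $\|p\|_K=\max_K|p|$.

**Lemma 3.** *Let Assumption 2 hold with $\beta=0$, and fix $d,\delta>0$. With probability tending to one, $\|p(W)m\|\ge e^{-\delta L}\|p\|_K$ for all polynomials $p$ of degree at most $dL$.*

*Proof.* Since $W$ and $m$ are real and $\delta$ is arbitrary, it suffices to prove the lower bound $e^{-4\delta L}$ for real $p$ with $\|p\|_K=1$.

*Step 1.* We claim that, for some $\epsilon>0$ and all large $n$, every such $p$ satisfies $|p(\lambda_i)|\ge e^{-\delta L}$ for at least $\epsilon n$ indices $i$.

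Otherwise, along a subsequence, there are $p_n$ such that $v_n=L^{-1}\log|p_n|$ is below $-\delta$ at all but $o(n)$ eigenvalues. Write
$$v_n(z)=b_n+\int_{\hat{\mathbb C}}q(z,y)\nu_n(dy),\qquad q(z,y)=\log\frac{|z-y|}{1+|y|},\qquad q(z,\infty)=0,$$
where $L\nu_n$ counts the zeros of $p_n$. Since $q\le0$ for $|z|\le1$, we have $b_n\ge0$. We may assume that $\nu_n\to\nu$ weakly. Define $q_r\ge q$ and $v_{n,r}\ge v_n$ by replacing $|z-y|$ with $\max(|z-y|,r)$. The kernel $q_r$ is continuous, so $v_{n,r}-b_n$ converges uniformly on the unit disc.

Fix a small $s>0$. By Item 2 and Markov's inequality, there is $r>0$ such that, for large $n$, all but $sn$ indices $i$ satisfy
$$\sum_{j\ne i}\log^+\frac{2r}{|\lambda_i-\lambda_j|}\le sn .$$
Call these indices good. For each zero $y$ of $p_n$, discard the good eigenvalue $\lambda_{i(y)}$ nearest to $y$. This discards at most $dL=o(n)$ eigenvalues. Every remaining good $\lambda_j$ has $|\lambda_j-y|\ge|\lambda_j-\lambda_{i(y)}|/2$. So the sum of $(q_r-q)(\lambda_j,y)$ over these $j$ is at most $sn$.

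Integrating against $\nu_n$ and using Markov's inequality again, we find that $v_{n,r}(\lambda_j)\le-\delta+\sqrt s$ for all but $(s+d\sqrt s+o(1))n$ indices. In particular $b_n$ is bounded, and we may assume that $b_n\to b$.

The subharmonic function $v=b+\int_{\hat{\mathbb C}}q(\cdot,y)\nu(dy)$ lies below $\lim_nv_{n,r}$. It is therefore at most $-\delta+\sqrt s$ on a set of $\mu$-measure at least $1-s-d\sqrt s$. Letting $s\downarrow0$ and using Item 3 gives $v\le-\delta$ on $K$.

On the other hand, take $z_n\in K$ with $v_n(z_n)=0$, and let $z$ be a limit point. Then $\lim_nv_{n,r}(z)\ge0$ for every $r$, so $v(z)\ge0$ by monotone convergence. This contradiction proves the claim.

*Step 2.* The Bernstein–Walsh inequality bounds $|p(z)|$ by $\exp(dL\,g_K(z))$, where $g_K$ is the Green function of the exterior of $K$ with pole at infinity, extended by zero [19, Theorem 5.5.7]. This function is continuous and vanishes on $K$. Cauchy's formula on a cycle close to $K$, together with Item 1, gives $\|p(W)\|\le e^{\delta L}$ for large $n$.

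Let $k=\lfloor\epsilon n/2\rfloor$. By Step 1 and Weyl's inequality, the product of the $2k$ largest singular values of $p(W)$ is at least $e^{-2k\delta L}$. So the $k$-th largest is at least $e^{-3\delta L}$.

The projection of $m$ on a fixed $k$-dimensional subspace has norm at most $t$ with probability at most $(en t^2/k)^{k/2}$. Hence
$$\mathbb P\big(\|p(W)m\|\le2e^{-4\delta L}\big)\le(Ce^{-\delta L})^k .$$
The polynomials under consideration have an $e^{-5\delta L}$-net for $\|\cdot\|_K$ of size at most $(3e^{5\delta L})^{dL+1}$. Since $L\to\infty$ and $L=o(k)$, the union bound over the net tends to zero. Passing from the net to a general $p$ costs at most $e^{-4\delta L}$. ∎

*Proof of Theorem 2.* By the maximum principle and reflection, it suffices to show that $L^{-1}\log\Phi\to V_*$ uniformly on $\mathcal C$. By Lemma 1, this follows if we prove
$$\log|h_\xi|\le LV_*+o(L),\qquad\log|a|\le-LV_*+o(L)\qquad\text{on }\mathcal C,\tag{12}$$
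uniformly over unit $\xi$ and hidden $a$.

*The case $\beta=0$.* Fix $\epsilon>0$. Choose a small $\delta$ such that $V_*\ge1-\epsilon$ within distance $\delta$ of $K$, and $V_*\le\epsilon$ within distance $\delta$ of $\Gamma$.

By Item 1 and (6), $|h_\xi|\le C_\delta e^L$ at distance $\delta$ from $K$, and $|h_\xi|\le L^C$ on $\Gamma$. The maximum principle gives $\log|h_\xi|-LV_*\le\epsilon L+O(\log L)$ on $\mathcal C$. This proves the first bound in (12). It uses only Item 1, so it also proves the last assertion of the theorem.

Now truncate the Taylor series of a hidden $a$ at degree $dL$. For a large fixed $d$, the remainder is at most $\eta$, both on $K$ and when evaluated at $W$. Lemma 3 then gives $\|a\|_K\le e^{-L+o(L)}$ with probability tending to one. At distance $\delta$ from $\Gamma$ we have $|a|\le2/\delta$. The maximum principle gives $\log|a|+LV_*\le\epsilon L+o(L)$ on $\mathcal C$, which proves the second bound.

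*The case $\beta>0$.* The domain $\Omega$ is simply connected. Let $\varphi$ map it conformally onto the unit disc, and put
$$b_\lambda(z)=\frac{\varphi(z)-\varphi(\lambda)}{1-\overline{\varphi(\lambda)}\varphi(z)},\qquad\text{so that}\quad g(z,\lambda)=-\log|b_\lambda(z)| .$$
By Item 2 the eigenvalues are distinct for large $n$. Choose $I\subset\{1,\dots,n\}$ to maximize
$$L|I|-\sum_{i<j,\ i,j\in I}g(\lambda_i,\lambda_j),\tag{13}$$
and let $B=\prod_{i\in I}b_{\lambda_i}$. Adding or removing one index cannot increase (13), and $|b_\lambda'(\lambda)|$ is bounded below for $|\lambda|\le\sigma_0$. Therefore
$$|B(\lambda_j)|\le\eta\quad(j\notin I),\qquad|B'(\lambda_i)|\ge\eta/C\quad(i\in I).\tag{14}$$

We next identify the limit of $\rho_I=L^{-1}\sum_{i\in I}\boldsymbol\delta_{\lambda_i}$. For arbitrary subsets $I'$, every limit point $\rho'$ of $\rho_{I'}$ satisfies $\beta\rho'\le\mu$. Conversely, every such $\rho'$ is a limit: select the appropriate proportion of eigenvalues in each cell of increasingly fine partitions with $\mu$-null boundaries.

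If $\rho_{I'}\to\rho'$, then $-2L^{-2}$ times (13), evaluated at $I'$, tends to $\mathcal J(\rho')<\infty$. Indeed, $\min(g,M)$ is continuous and its diagonal terms are negligible. The remainder is at most $\log^+(Ce^{-M}/|z-\lambda|)$, which Item 2 controls as $M\to\infty$.

So every limit point of $\rho_I$ minimizes (11), and $\rho_I\to\rho$. In particular,
$$-L^{-1}\log|B|\to V_*\quad\text{uniformly on }\mathcal C.\tag{15}$$

Normalize $\|P\|=1$. The rows of $P^{-1}$ then have norm at least $1$. So, with probability tending to one, all coordinates of $P^{-1}m$ have modulus at least $n^{-3}$. On this event, $|a(\lambda_i)|\le\eta e^{o(n)}$ for every hidden $a$ and every $i$. The residues of $h_\xi$ are at most $e^{o(n)}/\eta$, by (6).

By (14), both $h_\xi B$ and $a/B$ are thus meromorphic in $\Omega$, with at most $n$ simple poles and with residues at most $e^{o(n)}$. The sums of their principal parts are at most $e^{o(n)}$ on $|z|\ge\sigma_1$. We subtract these sums and apply the maximum principle.

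At $\Gamma$ we have $|h_\xi B|\le L^C$, so $|h_\xi B|\le e^{o(n)}$ on $\mathcal C$. On $|\varphi|=1-\delta$ we have $|a/B|\le C_\delta e^{C\delta n}$ for each small $\delta$, so $|a/B|\le e^{o(n)}$ on $\mathcal C$. Since $n=O(L)$, (15) now gives (12). ∎

For $\beta=0$ the horizons depend on $K$ alone. The density of the eigenvalues plays no role, and enlarging $K$ increases both horizons at every frequency.

### 2.3. Finite training length

Let $X=[x_0,\dots,x_{T-1}]$ and $r=(u_{t-\tau})_{t=0}^{T-1}$. The training error studied in [4] is
$$E_\eta(u,r)=\min_\omega\tfrac1T\|r-X^{\mathsf T}\omega\|^2 .$$
Write $X=\sqrt T(A+\eta Z)$, where $A$ is the response to the input and $\eta Z$ the response to the noise. Let $\Pi=I_T-Z^{\mathsf T}(ZZ^{\mathsf T})^{-1}Z$.

We use the zero-input case of [4, Theorem 1], proved in [5]. If $\limsup\|W\|<1$ and $n/T\to c\in[0,1)$, then for deterministic unit vectors $y$,
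$$y^{\mathsf T}\Pi y-y^{\mathsf T}(I_T+\mathcal R)^{-1}y\to0\quad\text{almost surely.}\tag{16}$$
Here $\mathcal R=\{R_{i-j}\}_{i,j=1}^T\succeq0$ and $\tilde{\mathcal R}\succ0$ solve
$$R_q=\frac cn\operatorname{tr}(S_q\tilde{\mathcal R}^{-1}),\qquad\tilde{\mathcal R}=\sum_q\frac1T\operatorname{tr}\big(J^q(I_T+\mathcal R)^{-1}\big)S_q,$$
with $[J^q]_{ij}=\boldsymbol\delta_{i+q,j}$ and $S_q=\sum_{k\ge0}W^{k+(-q)^+}(W^{k+q^+})^{\mathsf T}$. Put $R(\theta)=\sum_qR_qe^{iq\theta}$.

**Theorem 3 (Training MSE at low noise).** *Let Assumption 1 and (4) hold, with $u$ Gaussian. Suppose that $\limsup\|W\|<1$, $n/T\to c\in[0,1)$, $L\to\infty$ and $L=n^{o(1)}$. Then, with $F$ as in (5),*
$$E_\eta(u,r)-\int_F\frac{f(\theta)}{1+R(\theta)}\to0\quad\text{in probability.}$$

*Proof.* The spectral density $\sum_qS_qe^{iq\theta}$ of the noise response lies between $I/4$ and $CI$. Put $b=\frac cn\operatorname{tr}\tilde{\mathcal R}^{-1}$, so that $\mathcal R\succeq(b/4)I_T$. The system above gives
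$$c=\tfrac1T\operatorname{tr}\mathcal R(I_T+\mathcal R)^{-1}\ge b/(4+b).$$
So $b$ is bounded and $|R_q|\le C\sigma_0^{|q|}$. Passing to a subsequence, $1/(1+R)$ converges uniformly to a continuous, even, positive function $\psi$.

Choose $k=O(L)$ with $k>|\tau|$ and $\sum_{j>k}\|W^j\|\le\eta^2$. Let $A_k$ be the part of $A$ due to lags at most $k$, so that $\|A-A_k\|=O_P(\eta^2)$. Define
$$\mathcal K=\operatorname{span}\{W^jm:j\le k\},\qquad\mathcal Y=\operatorname{span}\{(u_{t-j})_{t=0}^{T-1}:|j|\le k\}.$$
These spaces have dimension $O(L)$ and are independent of $Z$. The following three facts hold with probability tending to one.

(a) *The singular values of $Z$, and of its restriction to $\mathcal Y^\perp$, lie in $[1/C,C]$.* For a fixed unit $\omega$, the Gaussian vector $\sqrt TZ^{\mathsf T}\omega$ has covariance between $I/4$ and $CI$. A net gives the upper bound. The projection of $Z^{\mathsf T}\omega$ on $\mathcal Y^\perp$ has norm at most $t$ with probability at most $(Ct)^{T-2k-1}$. Since $c<1$, a net of size $(C/t)^n$, with $t$ small, gives the lower bound.

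(b) *Uniformly over unit $y\in\mathcal Y$, the difference in (16) is $o(1)$, and so is the projection of $(ZZ^{\mathsf T})^{-1}Zy$ on $\mathcal K$.* For unit $x,y$, the functions $y^{\mathsf T}\Pi y$ and $x^{\mathsf T}(ZZ^{\mathsf T})^{-1}Zy$ are Lipschitz in $Z$ on the set described in (a). By Gaussian concentration, their Lipschitz extensions deviate from their medians by $\epsilon$ with probability at most $2e^{-\epsilon^2T/C}$. The first median is identified by (16). The second is $o(1)$ by the symmetry $Z\mapsto-Z$. Nets of size $e^{O(L)}$ give uniformity.

(c) *Uniformly over $v=\sum_{|j|\le k}v_j\zeta^{-j}$ with real coefficients, the vector $y=T^{-1/2}(\sum_jv_ju_{t-j})_t$ satisfies*
$$y^{\mathsf T}(I_T+\mathcal R)^{-1}y=(1+o(1))\int f\psi|v|^2 .$$
Let $\mathbf e_\theta=(e^{it\theta})_{t<T}$. The decay of $R_q$ gives $\|\mathcal R\mathbf e_\theta-R(\theta)\mathbf e_\theta\|=O(1)$. So $\frac1T\mathbf e_\theta^*(I_T+\mathcal R)^{-1}\mathbf e_\theta\to\psi(\theta)$ uniformly, which proves the claim in expectation. If $\|v\|_f=1$, the covariance of $y$ has trace $1$ and, by (7), norm at most $L^C/T$. The Hanson–Wright inequality bounds the probability of a deviation $\epsilon$ by $2e^{-\epsilon^2T/L^C}$. Since $L=n^{o(1)}$, a net of size $e^{O(L)}$ again suffices.

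Now set
$$\mathcal E'_{\eta'}=\min_\omega\Big\{\int f\psi\,|\zeta^{-\tau-1}-h_{(0,\omega)}|^2+\eta'^2\omega^{\mathsf T}S_0\omega\Big\}.$$
Replacing $f$ by $f\psi$, and $\eta$ by $L\eta$ or $\eta/L$, changes $\log\Phi$ by $O(\log L)$. After normalizing $f\psi$, Theorem 1 shows that $\mathcal E'_{L\eta}$ and $\mathcal E'_{\eta/L}$ both tend to $\int_Ff\psi$. It remains to place $E_\eta(u,r)$ between them.

For the upper bound, let $\omega_1$ attain $\mathcal E'_{L\eta}$, so that $\eta\|\omega_1\|\to0$. The vector $y=r/\sqrt T-A_k^{\mathsf T}\omega_1$ lies in $\mathcal Y$ and is bounded, by (c). Let $\omega_2$ be the projection of $\eta^{-1}(ZZ^{\mathsf T})^{-1}Zy$ on $\mathcal K^\perp$. Then $A_k^{\mathsf T}\omega_2=0$. By (b), the normalized residual of $\omega_1+\omega_2$ is $\Pi y+o(1)$. Facts (b) and (c) give $E_\eta(u,r)\le\mathcal E'_{L\eta}+o(1)$.

For the lower bound, let $\omega$ be the least-squares readout. Projecting its residual on $\mathcal Y^\perp$ and using (a) gives $\eta\|\omega\|=O_P(1)$. Projecting it with $\Pi$ and using (b) and (c) gives
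$$E_\eta(u,r)\ge\int f\psi\,|\zeta^{-\tau-1}-h_{(0,\omega)}|^2-o(1)\ge\mathcal E'_{\eta/L}-o(1).\qquad∎$$

Theorem 3 covers every polynomially small $\eta$, whereas [4] requires $\eta^2\gg n^{-1/2}$. A finite training length reweights the lost frequencies but does not move the horizons.

### 2.4. Non-Hermitian random $W$

For random $W$ it suffices to check Assumption 2 in probability, by passing to almost surely convergent subsequences. Suppose that, for some $\delta>0$ and with probability tending to one,
$$\min_{i\ne j}|\lambda_i-\lambda_j|\ge n^{-C},\qquad\tfrac1n\#\{i:|\lambda_i-z|<t\}\le Ct+n^{-\delta}\quad\text{for all }z,t .\tag{17}$$
Then the double sum in Item 2 is at most $Cr+Cn^{-\delta}\log n$, as required. We consider three models, with $0<\sigma<1$.

- *I.i.d. matrices.* The entries of $\sqrt nW$ have a fixed centered subgaussian law with variance $\sigma^2$ and a bounded density. Here $K$ is the disc of radius $\sigma$. Item 1 follows from $\limsup\|W^k\|\le(k+1)\sigma^k$ [21]. The circular law holds uniformly over discs with polynomially small error [22]. The inverse eigenvalue gaps and the eigenvector condition number are polynomially bounded [23].
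- *Haar matrices.* Here $W/\sigma$ is Haar orthogonal, so $W$ is normal and $K$ is a circle. The eigenangles are rigid, and on each component of the orthogonal group they are determinantal with kernel $O(n)$ [24]. This gives (17).
- *Multi-memory matrices* [4]. These are direct sums of finitely many scaled Haar blocks, of sizes proportional to $n$, with distinct positive radii of which the largest is $\sigma$.

**Corollary 1 (Non-Hermitian random $W$).** *Let the input be as in Assumption 1, let $m$ be uniform on the sphere, and let $1\ll L\ll n$. The three models have the same $H_\pm$, namely those of the disc of radius $\sigma$. No network with $\|m\|\le1$ and $\|W^k\|\le C\sigma^k$ has, to leading order, a longer horizon at any frequency. If $\Theta=\pi$, then*
$$H_+\equiv\frac1{\log(1/\sigma)} .$$
*If $\Theta<\pi$, then*
$$\lim_{\sigma\uparrow1}\ \min_\theta H_-(\theta)=\frac1\pi\cot\frac\Theta2 .$$

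*Proof.* In all three models $V_*=1$ on the whole disc of radius $\sigma$. The optimality claim is the last assertion of Theorem 2. For $\Theta=\pi$ we have $V_*=\log|z|/\log\sigma$ on $\sigma\le|z|\le1$.

Let $\Theta<\pi$. The value $V_*(z)$ is the probability that Brownian motion started at $z$ hits $K$ before $\Gamma$. So, as $\sigma\uparrow1$, $V_*$ increases outside the unit disc to the harmonic measure of the arc complementary to $\Gamma$. By reflection, $H_-$ increases locally uniformly to the corresponding field. Since $H_-\to\infty$ at the ends of the band, the minima converge too.

Use the variable $s=\cot(\Theta/2)\frac{z-1}{z+1}$. It sends $\Gamma$ to $[-i,i]$ and the exterior of the disc to the right half-plane. Put $w=\sqrt{1+s^2}$, which lies in $(0,1]$ on the outer face of $\Gamma$. The half-plane Poisson kernel gives the limiting field
$$\frac2{\pi w^2}\Big|\frac{ds}{d\theta}\Big|,\qquad\text{where}\quad\Big|\frac{ds}{d\theta}\Big|=\frac{\cot(\Theta/2)}{2\cos^2(\theta/2)} .$$
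This is smallest at $\theta=0$. ∎

Corollary 1 gives a precise sense in which random connectivity is a good choice. At low noise it is optimal for its decay rate, simultaneously for all delay and forecasting tasks.

The models separate when $\beta>0$. For $\Theta=\pi$, the measure $\rho$ is rotation invariant, so the memory horizon is $xn+o(n)$ at every frequency, with $x=\beta\rho(K)$. By convexity, a feasible $\rho$ is optimal as soon as its potential is at most $1$ on $\operatorname{supp}\rho$ and at least $1$ on $\operatorname{supp}(\mu-\beta\rho)$. For Haar matrices this gives $x=\min\{1,\beta/\log(1/\sigma)\}$. For i.i.d. matrices the charge fills an outer annulus, and
$$x\log\tfrac1\sigma+\tfrac12\big(x+(1-x)\log(1-x)\big)=\beta ,$$
until $x$ reaches $1$. The law thus runs continuously from logarithmic memory up to Jaeger's noiseless capacity $n$ [2].

### 2.5. Hermitian random $W$

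Let $W$ be a Wigner matrix: $\sqrt nW$ is symmetric, and its entries on and above the diagonal are i.i.d., centered and subgaussian, with variance $\sigma^2/4$. Then $K=[-\sigma,\sigma]$ and $\mu$ is the semicircle law. Eigenvalue rigidity [25] and the polynomial lower bound on eigenvalue gaps [26] give Item 1 and (17).

**Corollary 2 (Hermitian random $W$).** *Let $0<\sigma<1$, and take the input, $m$ and $L$ as in Corollary 1. No symmetric network with $\|m\|\le1$ and $\|W\|\le\sigma$ has, to leading order, a longer horizon than the Wigner network at any frequency. If $\Theta=\pi$, the Wigner network has*
$$H_+(\theta)=\frac1{\ell\,|1-\sigma^2e^{2i\theta}|},\qquad\ell=\int_0^1\frac{dy}{\sqrt{(\sigma^2+y^2)(1+\sigma^2y^2)}},$$
*and $\min_\theta H_+$ increases to $2/\pi$ as $\sigma\uparrow1$. If $\Theta<\pi$, then*
$$\lim_{\sigma\uparrow1}\ \min_\theta H_-(\theta)=\frac1{2\pi}\cot\frac\Theta2 .$$

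*Proof.* Every symmetric $W$ with $\|W\|\le\sigma$ satisfies Item 1 for $K=[-\sigma,\sigma]$. This gives the first claim.

The Schwarz–Christoffel map
$$\Psi(z)=\int_0^z\big[(\sigma^2-t^2)(1-\sigma^2t^2)\big]^{-1/2}dt$$
sends the upper half-disc onto a rectangle of height $\ell$. The segment $K$ goes to the bottom side and the half-circle to the top. For $\Theta=\pi$, reflection in the real axis shows that $V_*=1-\operatorname{Im}\Psi/\ell$ on the half-disc. Hence $H_+=|\Psi'|/\ell$, which is the stated formula. Its minimum is $1/(\ell(1+\sigma^2))$. This increases with $K$, and $\ell\to\pi/4$ as $\sigma\uparrow1$.

For $\Theta<\pi$, argue as in Corollary 1, with the same variables $s$ and $w$, taking the branch $w\sim s$ at infinity. The limiting plate $(-1,1)$ becomes the negative real $s$-axis. The map $s\mapsto\sqrt{w-1}$ sends the complement of the two plates onto the right half-plane, and sends $\Gamma$ to $[-i\sqrt2,i\sqrt2]$. On the outer face, the half-plane field is $2\sqrt2/(\pi(1+w))$, and the derivative of the map has modulus $\sqrt{1+w}/(2w)$. So the limiting field is
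$$\frac{\sqrt2}{\pi w\sqrt{1+w}}\Big|\frac{ds}{d\theta}\Big|,$$
which is again smallest at $\theta=0$. ∎

At $\sigma=0.9$ and $\Theta=\pi$, a directed random network has $H_+\approx9.49$ at all frequencies. For the Wigner network, $H_+$ falls from about $6.05$ at $\theta=0$ to about $0.63$ at $\theta=\pi/2$. Its range of error-free recall is therefore about fifteen times shorter, and the ratio diverges as $\sigma\uparrow1$. This is consistent with the gap observed in [4, Fig. 4], and it identifies a cause: a real spectrum stays far from the frequencies $\pm\pi/2$, whatever its radius. For forecasting, in the same limit, symmetry costs only a factor of two.

## 3. CONCLUDING REMARKS

By Gauss's law, $\int(H_++H_-)$ equals the total charge $\rho(K)$. The network therefore behaves as if it had $L\rho(K)$ noiseless nodes, shared between frequencies and between past and future according to the electric field. The resulting design rule is to bring the outer boundary of the spectrum close to the frequencies that matter.

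A leak gives an example. Replacing an i.i.d. $W$ by a convex combination of $W$ and $I_n$ turns $K$ into a disc $\{|z-x|\le\varrho|1-xz|\}$ with $x\in(0,1)$. For $\Theta=\pi$ and $\beta=0$, Theorem 2 gives
$$H_+(\theta)=\frac{1-x^2}{|e^{i\theta}-x|^2\log(1/\varrho)},$$
which measures how the leak favors slow components. The proofs of Theorems 1 and 2 use $S_0$ only through $I\preceq S_0\preceq CI$. They therefore apply equally to noiseless networks with a ridge penalty $\eta^2\|\omega\|^2$.

Several questions remain open. Our results concern linear networks with a fixed stability margin, and they locate the horizons only up to $o(L)$. They do not cover spectral radii that tend to one together with $\eta$. For $T$ proportional to $n$, we have treated neither the test error nor noise levels beyond $L=n^{o(1)}$.
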